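# Gap-Free Distributed Canonical Correlation Analysis in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds are needed to reproduce the pooled canonical correlation analysis of $N$ observations in dimension $d$. The gap-free theorem of Chen and Zhu (2024) reaches error $\varepsilon$ for $L$ pairs of directions in order $L\log^2(1/\varepsilon)$ rounds, at a rate set by the sample size of one machine. We give an algorithm that needs $O\{1+\log(1/\varepsilon)/\log(Ng^2/d)\}$ rounds, where $g$ is the gap threshold on Fisher's scale. Apart from mild logarithmic conditions, it requires only order $d/g^2$ sub-Gaussian observations per machine. The number of rounds does not involve $L$ or any condition number, and it is governed by the total sample size. We prove a lower bound of the same order for arbitrary protocols with subquadratic communication.

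## 1. Introduction

Large data sets are often stored on many machines, and synchronizing these machines can cost more than the local computation. A distributed procedure is therefore judged by how closely it reproduces the pooled estimate, how many rounds it takes, and how long its messages are.

We consider these questions for canonical correlation analysis (CCA), with $N=nK$ observations divided evenly among $K$ machines. Sending covariance matrices solves the problem in one round, but costs order $d^2$ numbers per machine. The aim is to send only a few vectors.

Existing methods use either one round or many. Lv et al. (2020) proposed a one-shot method, and Luo et al. (2026) a private federated method based on truncated Neumann series. For principal components, Garber et al. (2017) and Chen et al. (2022) preconditioned shift-and-invert iterations with the data of one machine. Li et al. (2025) analyzed a few rounds of subspace iteration under an eigengap. The closest work is that of Chen and Zhu (2024), who extended the preconditioned approach to CCA and bounded the gap-free error of Allen-Zhu and Li (2017). To our knowledge, theirs is the best available guarantee for this problem.

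That guarantee has three limitations. The loops over directions, outer iterations and inner iterations are nested, so their lengths multiply. The contraction factor does not improve when machines are added. Finally, the local sampling error must be small relative to a difference of correlations, although correlations near one are estimated much more accurately than others.

We remove all three limitations. A rational filter replaces the nested loops by linear systems that are solved side by side. A jackknife lets every machine contribute to the preconditioner, which improves the contraction per round by a factor of about $K^{1/4}$. A change of matrix pencil moves the gap threshold to Fisher's scale. We then show that no protocol with subquadratic communication improves the resulting number of rounds by more than a constant factor.

Several ingredients have precedents.

- Filters with parallel complex shifts are used by Sakurai and Sugiura (2003) and Polizzi (2009).
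- Local inverses are averaged by Shamir et al. (2014) and Wang et al. (2018). Dereziński and Mahoney (2019) and Zhang and Pilanci (2023) correct the bias of such averages for positive definite Hessians.
- Our correction is the generalized jackknife (Schucany et al., 1971), which Koltchinskii (2024) applies to covariance functionals. We need a bound that remains useful when its order grows with $K$.
- The statistical role of the factors $1-\rho^2$ was established by Ma and Li (2020).
- Our lower bound combines round elimination (Miltersen et al., 1998) with robust linear independence, as used by Marsden et al. (2022). The multi-round bounds of Arjevani and Shamir (2015) for convex problems concern worst-case inputs and a restricted class of algorithms.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

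We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathrm i$ for the imaginary unit. The constants $C,c>0$ may change between appearances. They depend only on the sub-Gaussian parameter $\sigma$ defined below.

## 2. Methodology Development

### 2.1 A brief review

The observations are independent copies of a mean-zero vector $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ with covariance $\Sigma\succ0$. Let $d=d_x+d_y$. We assume that
$$
E\exp\{\langle a,\Sigma^{-1/2}(x,y)\rangle^2/\sigma^2\}\le2\quad\text{for all unit vectors }a.\tag{2.1}
$$
This is the sub-Gaussian class of Gao et al. (2019), whose concentration result underlies the rates of Chen and Zhu.

Let $\hat\Sigma_k$ be the second-moment matrix of machine $k$, and let $\hat\Sigma=K^{-1}\sum_k\hat\Sigma_k$, with diagonal blocks $\hat\Sigma_x,\hat\Sigma_y$. Machine 1 is the center. A *round* consists of a broadcast by the center and one reply from each machine.

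Let $J=\mathrm{diag}(I_{d_x},-I_{d_y})$. For symmetric $S$, define
$$
A_0(S)=(S-JSJ)/2,\qquad B_0(S)=(S+JSJ)/2,\qquad \|S\|_*=\|\Sigma^{-1/2}S\Sigma^{-1/2}\|.
$$
The pooled canonical correlations are $\hat\rho_1\ge\hat\rho_2\ge\cdots$, padded with zeros. The pooled directions $(\hat u_\ell)$ and $(\hat v_\ell)$ are orthonormal bases for the $\hat\Sigma_x$- and $\hat\Sigma_y$-inner products. The problem $A_0(\hat\Sigma)w=\mu B_0(\hat\Sigma)w$ has eigenvalues $\pm\hat\rho_\ell$ with eigenvectors $(\hat u_\ell,\pm\hat v_\ell)$ for $\ell\le\min(d_x,d_y)$. Its other eigenvalues are zero.

Fix $L\le\min(d_x,d_y)$. For $\delta\in(0,1)$, let $\hat U_\delta,\hat V_\delta$ collect the pooled directions with $\hat\rho_\ell\le(1-\delta)\hat\rho_L$. Given estimates $U,V$ with $L$ columns, orthonormalize them in the respective inner products and set
$$
\mathrm{err}_\delta=\max\big(\|\hat U_\delta^\top\hat\Sigma_xU\|,\ \|\hat V_\delta^\top\hat\Sigma_yV\|\big).
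$$
We set $\mathrm{err}_\delta=1$ if an estimate is undefined or rank deficient. This error requires no gap between successive correlations.

Theorem 2 of Chen and Zhu (2024), with their choice of tuning parameters, gives
$$
\mathrm{err}_\delta=O_p\Big\{\frac{\hat\rho_1L^2}{\delta\hat\rho_L}\Big(\frac{576\,\kappa_1}{\gamma\,\delta\hat\rho_L}\Big)^{T/2}\Big\}\quad\text{after order }LT^2\text{ rounds}.\tag{2.2}
$$
Each round carries one vector per machine. Here $\kappa_1=O_p\{(d\log^2d/n)^{1/2}\}$, and $1/\gamma$ bounds the condition numbers of the two auto-covariance matrices.

### 2.2 A distributed estimation

**The pencil.** The center computes its own leading correlations $\tilde\rho_1\ge\dots\ge\tilde\rho_L$ and directions $(\tilde u_j,\tilde v_j)$. With $r=\tilde\rho_L$, define
$$
\begin{aligned}
A(S)&=A_0(S)-rB_0(S)=\tfrac{1-r}2S-\tfrac{1+r}2JSJ,\\
B(S)&=B_0(S)-rA_0(S)=\tfrac{1-r}2S+\tfrac{1+r}2JSJ.
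\end{aligned}\tag{2.3}
$$
The pencil $(A,B)$ has the same eigenvectors as $(A_0,B_0)$. Each eigenvalue $\mu$ becomes
$$
\tau(\mu)=\frac{\mu-r}{1-r\mu}=\tanh(\operatorname{artanh}\mu-\operatorname{artanh}r).
$$
This map stretches the spectrum near $r$ without increasing the relative sampling error; see (B.1). For complex $z$, write $H_z(S)=zB(S)-A(S)$.

**The filter.** Fix a width $\omega\in(0,1]$ and an integer $T\ge1$. For $t=1,\dots,2T$, put
$$
a_t=\omega\{1+t/(2T)\}^{1/2},\qquad s_t(\lambda)=\frac{a_t^2}{a_t^2+\lambda^2}=-a_t\operatorname{Im}\frac1{\mathrm ia_t-\lambda}.
$$
Let $f(\lambda)$ be the probability that more than $T$ of $2T$ independent coins succeed, when their success probabilities are $s_t(\lambda)$. Lemma A.2 gives explicit real coefficients $c_t$ with $f=\sum_tc_ts_t$. Applying $f$ therefore amounts to solving $2T$ separate linear systems.

**The preconditioner.** Let $m=\lceil\log_4K\rceil$. Machine $k$ forms $2m$ disjoint blocks of $\lfloor n/(2m)\rfloor$ observations. For $I\subset\{1,\dots,2m\}$, let $S_{k,I}$ be the second-moment matrix of the blocks in $I$. Define
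$$
P_{k,z}=\sum_{s=m}^{2m}\pi_s\binom{2m}{s}^{-1}\sum_{|I|=s}H_z(S_{k,I})^{-1},\qquad
\pi_s=\prod_{\substack{m\le s'\le2m\\ s'\ne s}}\frac{s}{s-s'},
$$
and $\bar P_z=K^{-1}\sum_kP_{k,z}$. The weights $\pi_s$ extrapolate from the points $1/s$ to zero. They reduce the bias of the local inverses enough for averaging over $K$ machines to take effect.

> **Algorithm 1.** Input: $L,\omega,T$ and a number of iterations $T'$.
>
> 1. With $h=\omega/2000$, the center computes, for $j\le L$,
> $$w_j=\frac{(\tilde u_j,\tilde v_j)}{\{2(1-r\tilde\rho_j)\}^{1/2}},\qquad \nu_j=h\lfloor\tau(\tilde\rho_j)/h\rfloor .$$
> It includes $r$ and the $\nu_j$ in its first broadcast.
> 2. For all $j\le L$ and $t\le2T$ in parallel, set $z=\nu_j+\mathrm ia_t$ and $\xi_{jt}=0$, and repeat $T'$ times:
> $$\xi_{jt}\leftarrow\xi_{jt}+\bar P_z\{B(\hat\Sigma_1)w_j-H_z(\hat\Sigma)\xi_{jt}\}.$$
> 3. Output $U,V$ with columns $(u_j,v_j)=-\sum_tc_ta_t\operatorname{Im}\xi_{jt}$.

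Both $H_z(\hat\Sigma)$ and $\bar P_z$ are averages of local matrices, so each is applied in one round. The first multiplication by $H_z(\hat\Sigma)$ is unnecessary. The algorithm thus takes $R=2T'-1$ rounds, each carrying $2LT$ complex vectors per machine.

One further round orthonormalizes the output, if desired, without changing its error. If $LT\ge d$, a single message has room for $\hat\Sigma_k$, and we agree that the algorithm then returns the pooled estimate.

## 3. Theoretical Analysis

### 3.1 Distributed estimation of the leading canonical directions

We measure the threshold $\delta$ on Fisher's scale:
$$
g_\delta=\frac{\delta\hat\rho_L}{1-(1-\delta)\hat\rho_L^2}=\tanh\big[\operatorname{artanh}\hat\rho_L-\operatorname{artanh}\{(1-\delta)\hat\rho_L\}\big]\ \ge\ \delta\hat\rho_L .
$$
For a failure probability $\alpha\in(0,1/2]$, let
$$
\kappa=\Big\{\frac{d+\log(K/\alpha)}n\Big\}^{1/2},\qquad \eta=\kappa\min\Big[1,\Big\{\frac{\log(d/\alpha)}K\Big\}^{1/4}\Big].
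$$

**Theorem 1.** *Assume (2.1), $K\ge2$ and $C\kappa\le\omega\le1$. With probability at least $1-\alpha$, the output of Algorithm 1 after $R=2T'-1$ rounds satisfies*
$$
\mathrm{err}_\delta\le\Big(\frac{C\omega}{g_\delta}\Big)^{2T}+C^T\Big(\frac{C\eta}{\omega}\Big)^{R+1}\qquad\text{for all }\delta\in(0,1).
$$

Unlike (2.2), this bound contains neither $\gamma$ nor $L$, and $T$ does not affect the number of rounds. Up to logarithms, $\eta^2=d/(nN)^{1/2}$, whereas $\kappa_1^2$ is bounded at the local rate $d/n$.

Replacing $\delta\hat\rho_L$ by $g_\delta$ also enlarges the range of the theorem. If $\hat\rho_L=1-\delta$ and $\delta\to0$, then $g_\delta\to1/3$. Order $d+\log K$ observations per machine then suffice, whereas (2.2) requires at least order $d/\delta^2$.

In the next two corollaries, $g\in(0,1]$ is a resolution chosen by the user. Each conclusion holds with probability at least $1-\alpha$, for all $\delta$ with $g_\delta\ge g$.

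**Corollary 1.** *For each $\vartheta\in(0,1)$ there is a constant $C_\vartheta$ such that the following holds. If $g\ge C_\vartheta\kappa$ and $R$ is odd, then a suitable $\omega$ and $T=O\{R\log(g/\eta)\}$ give*
$$
\mathrm{err}_\delta\le(C_\vartheta\,\eta/g)^{(1-\vartheta)(R+1)}.
$$

The exponent is linear in $R$. In (2.2) it is of order $(R/L)^{1/2}$.

To express the number of rounds through the total sample size, let
$$
e_N=\Big\{\frac{d+\log(K/\alpha)}{Ng^2}\Big\}^{1/2}.
$$

**Corollary 2.** *Let $g\ge C\kappa$ and $\varepsilon\in(0,1)$.*

*(a) With $\omega=(g\kappa)^{1/2}$ and $T=\lceil2\log(2/\varepsilon)/\log(g/\kappa)\rceil$, every odd $R\ge6\log(2/\varepsilon)/\log(g/\eta)$ gives $\mathrm{err}_\delta\le\varepsilon$. If $e_N\log(d/\alpha)\le1$, the smallest such $R$ satisfies*
$$
R\le2+\frac{24\log(2/\varepsilon)}{\log(1/e_N)}.
$$

*(b) If $\kappa^2\log(d/\alpha)\le g^2$, three rounds give $\mathrm{err}_\delta\le Ce_N^{3/2}$, with $T=O\{\log(1/e_N)\}$.*

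In part (a), each machine sends $O(LTR)$ vectors in total. For fixed $\alpha$ and $\log K\le d$, this is at most the order required by (2.2). The saving in rounds therefore costs no additional communication.

Part (b) should be compared with the sampling error of the pooled estimate. Suppose that the two views have comparable dimensions and that $g\le1/2$ is the true gap on Fisher's scale. Then $\{d/(Ng^2)\}^{1/2}$ is the order of the minimax error found by Ma and Li (2020). After three rounds, the error due to distribution is of smaller order as $e_N\to0$. When the ratio inside (2.2) is a small constant, that bound needs at least order $L\log^2K$ rounds to reach the same level.

### 3.2 A lower bound for arbitrary protocols

Consider Gaussian observations with $d_x=d_y=p$, identity auto-covariances, and
$$
\Sigma_{xy}=\mathrm{diag}(\rho I_L,\rho'I_{p-L}),\qquad 0\le\rho'<\rho<1,\qquad g_*=\frac{\rho-\rho'}{1-\rho\rho'}\le\frac1{10}.\tag{3.1}
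$$
Let $\hat\delta=1-\hat\rho_{L+1}/\hat\rho_L$. Then $\mathrm{err}_{\hat\delta}$ is the sine distance to the leading pooled subspaces.

In an *$(R,b)$-protocol*, machines $2,\dots,K$ simultaneously send bit strings of prescribed lengths in each of $R$ rounds. Each machine sends at most $b$ bits in total. A message may be any measurable function of the sender's data, the center's data, all earlier messages and shared randomness. The center computes the output. Thus broadcasts and computation are free, and the protocol may know $\Sigma$.

**Theorem 2.** *There are absolute constants $c_0,c,C$ with the following property. In model (3.1), let $n\ge d$ and $Ng_*^2\ge Cd$. For an integer $1\le k\le(K-1)/2$, put $\theta=c_0(knd)^{1/2}/(Ng_*)$. If $R\ge1$ and*
$$
R^2(kb+Ld)\log(1/\theta)\le cd^2,\tag{3.2}
$$
*then every $(R,b)$-protocol satisfies*
$$
P\big\{\mathrm{err}_{\hat\delta}\ge\tfrac16(1-\rho')^{1/2}\,\theta^{R+1}\big\}\ge3/4.
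$$

When (3.2) permits $k\asymp K$, the factor $\theta$ has the order $\{d/(Ng_*^2)\}^{1/2}$ of the pooled sampling error. For bounded $K\ge3$ and fixed $\alpha$, this is also the order of $\eta/g_*$. The exponent in Corollary 1 is then sharp up to the arbitrarily small loss $\vartheta$. Taking $k=1$ determines the number of rounds for large $K$ as well.

**Corollary 3.** *In model (3.1), suppose that $3\le K\le e^d$, $ng_*^2\ge Cd$ and $Ng_*^2\ge Cd\log^2d$. Let $0<\varepsilon\le(1-\rho')\{d/(Ng_*^2)\}^{12}$ and*
$$
CLd\log^3\{d/(g_*\varepsilon)\}\le b\le cd^2/\log^2(1/\varepsilon).
$$
*The smallest $R$ for which some $(R,b)$-protocol achieves $\mathrm{err}_{\hat\delta}\le\varepsilon$ with probability at least $1/2$ is, up to absolute constant factors,*
$$
\frac{\log(1/\varepsilon)}{\log(Ng_*^2/d)}.
$$

## 4. Concluding Remarks

Once each machine can resolve the gap threshold on Fisher's scale, the order of the number of rounds depends on the total sample size and not on how the sample is divided.

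The leading constant remains open for large $K$: Algorithm 1 gains about $K^{-1/4}$ per round, while Theorem 2 permits $K^{-1/2}$. We have also not treated the regime $ng^2\ll d$.

The saving in rounds costs local computation, since each machine inverts up to $4K$ matrices per shift. The proof only needs $(C\kappa/\omega)^{2m}\le1/K$, so a bounded jackknife order $m$ suffices when $K$ is polynomial in $\omega/\kappa$. We have not optimized the constants or evaluated the method numerically.

## Appendix A. Some Technical Lemmas

We use two standard inequalities.

**(F1)** (Vershynin, 2018, Theorem 4.6.1.) Under (2.1), let $S$ be the second-moment matrix of $s$ observations. For $t\ge0$, with probability at least $1-e^{-t}$,
$$
\|S-\Sigma\|_*\le C\big[\{(d+t)/s\}^{1/2}+(d+t)/s\big].
$$

**(F2)** (Tropp, 2012, Theorem 1.6.) For at most $K$ independent mean-zero complex $d\times d$ matrices $X_k$ with $\|X_k\|\le a$,
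$$
P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2d\exp\{-t^2/(2Ka^2+2at/3)\}.
$$

**Lemma A.1.** *Let $\Xi_1,\dots,\Xi_{2m}$ be square matrices, let $\bar\Xi_I$ be their average over $I$, and put*
$$
\mathcal J_j=\sum_{s=m}^{2m}\pi_s\binom{2m}s^{-1}\sum_{|I|=s}\bar\Xi_I^{\,j}.
$$
*Then $\mathcal J_0$ is the identity. For $1\le j\le m+1$, $\mathcal J_j$ is the average of $\Xi_{i_1}\cdots\Xi_{i_j}$ over tuples of distinct indices. For all $j\ge1$,*
$$
\|\mathcal J_j\|\le\big(8e\max_{|I|\ge m}\|\bar\Xi_I\|\big)^j.
$$

*Proof.* Lagrange interpolation gives $\sum_s\pi_sF(1/s)=F(0)$ for every polynomial $F$ of degree at most $m$. This proves the claim for $j=0$.

Let $j\ge1$, and write $(s)_a=s(s-1)\cdots(s-a+1)$. A tuple with $a$ distinct indices lies in a uniformly chosen set of size $s$ with probability $(s)_a/(2m)_a$. Hence
$$
\binom{2m}s^{-1}\sum_{|I|=s}\bar\Xi_I^{\,j}=\sum_{i_1,\dots,i_j}\frac{(s)_a}{s^j(2m)_a}\,\Xi_{i_1}\cdots\Xi_{i_j}=:F_j(1/s).
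$$
The polynomial $F_j$ has degree at most $j-1$. Only tuples with $a=j$ contribute to $F_j(0)$. This proves the second claim, and the norm bound for $j=1$.

For $1\le l\le m$, consider extrapolation to zero from the reciprocals of the nodes $m+i\lfloor m/l\rfloor$, $0\le i\le l$. These nodes lie in $[m,2m]$ and have spacing at least $m/(2l)$. The absolute values of the weights therefore sum to at most
$$
\sum_{i=0}^l\frac{(4l)^l}{i!\,(l-i)!}=\frac{(8l)^l}{l!}\le(8e)^l.
$$
For $2\le j\le m+1$, compute $\mathcal J_j=F_j(0)$ by this rule with $l=j-1$. For $j>m+1$, use the definition of $\mathcal J_j$, which is the rule with $l=m$. ∎

The point of this bound is that the cost of extrapolation depends on the degree $j$, however large $m$ is.

**Lemma A.2.** *For real $\lambda$,*
$$
0\le1-f(\lambda)\le\frac{2\lambda^2}{\omega^2+\lambda^2},\qquad 0\le f(\lambda)\le4^T\Big(\frac{2\omega^2}{\omega^2+\lambda^2}\Big)^{T+1}.
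$$
*Moreover, $f=\sum_tc_ts_t$ with $\sum_t|c_t|\le(8e)^{2T}$.*

*Proof.* The first bound is Markov's inequality for the number of failures. The second is a union bound over sets of $T+1$ coins.

As a function of $\lambda^2$, $f$ is rational, vanishes at infinity, and has at most simple poles at the points $-a_t^2$. Hence $f=\sum_tc_ts_t$. Conditioning on coin $t$ and letting $\lambda^2\to-a_t^2$ gives
$$
c_t=\sum_{I\not\ni t,\ |I|=T}\ \prod_{l\in I}b_l\prod_{l\notin I\cup\{t\}}(1-b_l),\qquad b_l=\frac{a_l^2}{a_l^2-a_t^2},
$$
where all indices range over $\{1,\dots,2T\}$. Since $|b_l|+|1-b_l|\le8T/|l-t|$,
$$
\sum_t|c_t|\le\sum_t\frac{(8T)^{2T-1}}{(t-1)!\,(2T-t)!}=\frac{(16T)^{2T-1}}{(2T-1)!}\le(8e)^{2T}.\qquad∎
$$

**Lemma A.3.** *Let $G$ be real symmetric, and let $\nu$ range over a finite subset of $h\mathbb Z$, with $h=\omega/2000$. Suppose that*
$$
|\phi_\nu(\mu)|\le a\,\omega\{\omega^2+(\mu-\nu)^2\}^{-1/2}
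$$
*on the spectrum of $G$. Then the matrix formed by placing blocks $\phi_\nu(G)Y_\nu$ side by side has norm at most $100a\max_\nu\|Y_\nu\|$.*

*Proof.* Its squared norm is
$$
\Big\|\sum_\nu\phi_\nu(G)Y_\nu Y_\nu^*\phi_\nu(G)^*\Big\|\le\max_\nu\|Y_\nu\|^2\,\max_\mu\sum_\nu|\phi_\nu(\mu)|^2.
$$
Comparison with an integral bounds the last sum by $a^2(1+\pi\omega/h)\le10^4a^2$. ∎

## Appendix B. Proof of Theorem 1

We may assume $LT<d$. By (2.3), if $-\epsilon\Sigma\preceq E\preceq\epsilon\Sigma$, then both $A(E)$ and $B(E)$ lie between $-\epsilon B(\Sigma)$ and $\epsilon B(\Sigma)$.

Let $\Gamma=B(\Sigma)^{-1/2}$. For the analysis, replace $A(\cdot),B(\cdot)$ by $\Gamma A(\cdot)\Gamma,\Gamma B(\cdot)\Gamma$, and multiply the $w_j$, the iterates and the output by $\Gamma^{-1}$. The recursion keeps its form. In these coordinates,
$$
B(\Sigma)=I,\qquad\|A(\Sigma)\|\le1,\qquad\max\{\|A(E)\|,\|B(E)\|\}\le\|E\|_*.\tag{B.1}
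$$
The following lemma is proved in Appendix F.

**Lemma B.1.** *With probability at least $1-\alpha$, we have $\|\hat\Sigma_1-\Sigma\|_*+\|\hat\Sigma-\Sigma\|_*\le C\kappa$, and, for every shift $z$ used by the algorithm,*
$$
Q_z=I-H_z(\hat\Sigma)\bar P_z\quad\text{satisfies}\quad\|Q_z\|\le(C\eta/\omega)^2.
$$

We work on this event. Fix $\delta$, and write $g=g_\delta$ and $\mu_0=(1-\delta)\hat\rho_L$. We may assume $\omega\le g/2$, since the bound is otherwise trivial.

**Step 1: the starting vectors.** Write $\hat A,\hat B$ for the pencil at $\hat\Sigma$, and $A_1,B_1$ for the pencil at $\hat\Sigma_1$. Put
$$
G=\hat B^{-1/2}\hat A\hat B^{-1/2},\quad W=(w_1,\dots,w_L),\quad Y=\hat B^{-1/2}B_1W,\quad\Lambda=\mathrm{diag}\{\tau(\tilde\rho_j)\}.
$$
By construction, $W^\top B_1W=I$ and $A_1W=B_1W\Lambda$. Also $0\le\Lambda_{jj}<1$ and $\Lambda_{LL}=0$.

By (B.1), $B_1$ and $\hat B$ are within $C\kappa$ of $I$, while $A_1$ and $G$ are within $C\kappa$ of $A(\Sigma)$. Thus $\|Y^\top Y-I\|\le C\kappa$ and $\|GY-Y\Lambda\|\le C\kappa$. Weyl's inequality, applied to $G$ and $B_1^{-1/2}A_1B_1^{-1/2}$, gives $\tau(\hat\rho_L)\le C\kappa$.

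Let a subscript $\nu$ select the columns with $\nu_j=\nu$. Since $\omega/\kappa$ exceeds a large constant, the singular values of $Y$ lie in $[0.9,1.1]$, and
$$
\|(G-\nu)Y_\nu\|\le2h,\qquad\tau(\hat\rho_L)\le g/2.\tag{B.2}
$$

**Step 2: the exact filter.** Define $M^\circ$ by $M^\circ_\nu=f(G-\nu)Y_\nu$. Let $\psi(\lambda)=\{f(\lambda)-1\}/\lambda$, with $\psi(0)=0$. Then
$$
M^\circ_\nu-Y_\nu=\psi(G-\nu)(G-\nu)Y_\nu,
$$
and Lemma A.2 gives $|\psi(\lambda)|\le2(\omega^2+\lambda^2)^{-1/2}$. By Lemma A.3 and (B.2), $\|M^\circ-Y\|\le400h/\omega=0.2$. Hence $\sigma_{\min}(M^\circ)\ge0.7$.

Let $\Pi$ be the spectral projector of $G$ onto the eigenvalues at most $\tau(\mu_0)$. By (B.2) and the convexity of $\operatorname{artanh}$ on $[0,1)$,
$$
\operatorname{artanh}\tau(\mu_0)=\operatorname{artanh}\tau(\hat\rho_L)-\operatorname{artanh}g\le-\operatorname{artanh}(g/2).
$$
These eigenvalues are therefore at distance at least $g/2$ from every $\nu_j\ge0$. For $|\lambda|\ge g/2$, Lemma A.2 gives
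$$
f(\lambda)\le2(32\omega^2/g^2)^T\,\omega(\omega^2+\lambda^2)^{-1/2}.
$$
Apply Lemma A.3 with $\phi_\nu(\mu)=f(\mu-\nu)1\{\mu\le\tau(\mu_0)\}$ to obtain
$$
\|\Pi M^\circ\|\le\epsilon_1:=220(32\omega^2/g^2)^T.
$$

**Step 3: the linear systems.** Each iteration multiplies the residual by $Q_z$. The final iterate therefore satisfies
$$
\hat B^{1/2}\xi_{jt}=(z-G)^{-1}\hat B^{-1/2}(I-Q_z^{T'})B_1w_j.
$$
Let $M$ be $\hat B^{1/2}$ times the stacked output. Then
$$
M_\nu-M^\circ_\nu=\sum_tc_t\operatorname{Im}\big\{a_t(\nu+\mathrm ia_t-G)^{-1}\hat B^{-1/2}Q_{\nu+\mathrm ia_t}^{T'}B_1W_\nu\big\}.
$$
For each $t$, apply Lemma A.3 with $a=\sqrt2$. Since $\|\hat B^{-1/2}\|\,\|B_1W\|\le2$ and $2T'=R+1$,
$$
\|M-M^\circ\|\le\epsilon_2:=300(8e)^{2T}(C\eta/\omega)^{R+1}.
$$

**Step 4: return to the two views.** Let $\epsilon=\epsilon_1+\epsilon_2$, and suppose that $\epsilon\le1/10$. For every unit $a\in\mathbb R^L$, Steps 2 and 3 give $\|\Pi Ma\|\le\epsilon$ and $\|(I-\Pi)Ma\|\ge1/2$.

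Return to the original coordinates and write $(Ua,Va)=w_++w_-$. Here $w_+$ is a combination of the $(\hat u_\ell,\hat v_\ell)$ with $\hat\rho_\ell>\mu_0$, and $w_-$ is a combination of the remaining eigenvectors. We have shown that $w_+\ne0$ and $\|w_-\|_{\hat B}\le2\epsilon\|w_+\|_{\hat B}$.

Let $\|\cdot\|_0$ be the norm induced by $B_0(\hat\Sigma)$. The eigenvectors are orthogonal for both inner products. An eigenvector $w$ with eigenvalue $\mu$ satisfies $\|w\|_{\hat B}^2=(1-r\mu)\|w\|_0^2$. This weight is nonincreasing in $\mu$, so
$$
\|w_-\|_0\le2\epsilon\|w_+\|_0.
$$

The $x$-part of $w_+$ has $\hat\Sigma_x$-norm $\|w_+\|_0/\sqrt2$ and is $\hat\Sigma_x$-orthogonal to $\hat U_\delta$. Consequently,
$$
\|Ua\|_{\hat\Sigma_x}\ge(2^{-1/2}-2\epsilon)\|w_+\|_0\ge\tfrac12\|w_+\|_0,\qquad\|\hat U_\delta^\top\hat\Sigma_xUa\|\le2\epsilon\|w_+\|_0.
$$
The same holds for $V$, so $\mathrm{err}_\delta\le4\epsilon$. Since the error never exceeds one, $\mathrm{err}_\delta\le10(\epsilon_1+\epsilon_2)$ in all cases. Enlarging $C$ completes the proof. ∎

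## Appendix C. Proofs of Corollaries 1 and 2

In this appendix, $C\ge e$ is the constant of Theorem 1.

*Proof of Corollary 1.* Choose $D$ with $(C/D)^2=C^{-(1-\vartheta)/\vartheta}$, and set $\omega=g/D$ and $x=CD\eta/g$. For large $C_\vartheta$, Theorem 1 applies and $x<1$. Take
$$
T=\lceil\vartheta(R+1)\log(1/x)/\log C\rceil.
$$
The two terms in Theorem 1 are at most $x^{(1-\vartheta)(R+1)}$ and $Cx^{(1-\vartheta)(R+1)}$. The factor $1+C$ is absorbed into $C_\vartheta$. ∎

*Proof of Corollary 2.* For (a), we may assume $g/\kappa\ge C^4$, so Theorem 1 applies. Its first term is at most $(\kappa/g)^{T/2}\le\varepsilon/2$. Moreover,
$$
C^T\le C(2/\varepsilon)^{1/2},\qquad C\eta/\omega\le C(\eta/g)^{1/2}\le(\eta/g)^{1/4}\le1/C.
$$
The second term is thus at most $(2/\varepsilon)^{1/2}(\eta/g)^{R/4}\le\varepsilon/2$. Next,
$$
(\eta/g)^4\le(\kappa/g)^2e_N^2\log(d/\alpha).
$$
If $e_N\log(d/\alpha)\le1$, the right side is at most $e_N$, which gives the bound on $R$.

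Under the condition of (b), the right side is at most $e_N^2$. Apply Corollary 1 with $R=3$ and $\vartheta=1/4$. The bound on $T$ follows from $\eta/g\ge e_N$. ∎

## Appendix D. Proof of Theorem 2

**An equation for the leading pair.** Let $X,Y$ now denote the pooled data matrices. Put
$$
Z_\pm=\frac{X\pm Y}{\{2(1\pm\rho')\}^{1/2}},\qquad Z=(Z_-,Z_+),\qquad\varphi=\Big(\frac{1-\rho'}{1+\rho'}\Big)^{1/2}.
$$
The entries of $Z$ are independent centered Gaussians. They have variance one, except in the first $L$ columns of $Z_\pm$, where the variance is $(1\pm\rho)/(1\pm\rho')$. These two values lie on opposite sides of one and have ratio $(1+g_*)/(1-g_*)$. Both are therefore within $3g_*$ of one.

Adding the two stationarity equations of CCA gives
$$
(1+\hat\rho_1)(X-Y)^\top(X\hat u_1-Y\hat v_1)=(1-\hat\rho_1)(X+Y)^\top(X\hat u_1+Y\hat v_1).
$$
Let $w=(w',w'')$ be the unit vector proportional to $(\hat u_1+\hat v_1,(\hat u_1-\hat v_1)/\varphi)$. The equation becomes $\mathcal H_{\hat\lambda}w=0$, where
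$$
\mathcal H_\lambda w=Z_-^\top Zw-\lambda Z_+^\top(Z_+w'+\varphi^2Z_-w''),\qquad\hat\lambda=\frac{(1-\hat\rho_1)(1+\rho')}{(1+\hat\rho_1)(1-\rho')}.
$$
The matrix $\mathcal H_\lambda$ is a sum over observations.

Let $\mathcal G=\{\|\hat\Sigma-\Sigma\|_*\le g_*/10\}$. By (F1), $P(\mathcal G^c)\le e^{-d}$. The pencil $(S,JSJ)$ has eigenvalues $(1+\mu)/(1-\mu)$, where $\mu$ ranges over those of $(A_0(S),B_0(S))$. The Courant–Fischer theorem therefore gives, on $\mathcal G$,
$$
|\operatorname{artanh}\hat\rho_\ell-\operatorname{artanh}\rho_\ell|\le\operatorname{artanh}(g_*/10),\tag{D.1}
$$
where $\rho_\ell$ are the population correlations. On $\mathcal G$ we also have $\|Z^\top Z/N-I\|\le4g_*$. It follows that
$$
\hat\lambda\in[1-3g_*,1],\qquad\|\mathcal H_{\hat\lambda}\|\le19Ng_*,\qquad\|\mathcal H_\lambda-\mathcal H_{\hat\lambda}\|\le2N|\lambda-\hat\lambda|.\tag{D.2}
$$

**Guesses.** Set $s=kn$, $\epsilon_j=\theta^j/2$ and $q=\lfloor d/\log(3/\epsilon_{R+1})\rfloor$. We have $\theta\le c_0$ and $\log(3/\epsilon_{R+1})\le3R\log(1/\theta)$. For small $c_0$ and $c$, condition (3.2) therefore gives
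$$
d\ge40,\qquad2L\le q\le d/12,\qquad R(2kb/d+2)/q\le1/8.\tag{D.3}
$$
A *guess* is a subspace of $\mathbb R^d$ of dimension at most $q$. It is *$\epsilon$-accurate* for a data set if $\mathcal G$ holds and $w$ lies within distance $\epsilon$ of it.

Fix $0\le j\le R$. For each guess, choose an $\epsilon_{j+1}$-net of its unit ball with at most $(3/\epsilon_{j+1})^q$ points. All choices, including signs and ties, are made measurably. The next lemma is proved in Appendix F.

**Lemma D.1.** *Fix guesses $\mathcal W_1,\dots,\mathcal W_q$ and $q$ deterministic collections of $N-s$ observations. Complete every collection with the same sample of $s$ independent observations from (3.1). Let $w_i$ be the unit vector of the $i$th completed data set, and let $w_i^\circ$ be its nearest point in the net of $\mathcal W_i$. Call $i$ fresh if $\mathcal W_i$ is $\epsilon_{j+1}$-accurate for that data set and*
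$$
\operatorname{dist}\{w_i,\operatorname{span}(w_1^\circ,\dots,w_{i-1}^\circ)\}>\epsilon_j.
$$
*For each integer $t\ge1$, the probability of at least $t$ fresh indices is at most $e^{-td}$.*

**Round elimination.** Choose two disjoint groups of $k$ machines, excluding the center, and call them Alice and Bob. Make all other data and the shared randomness public, and denote them by $\Omega$. The two groups send at most $2kb$ bits. All other messages are determined by these bits and $\Omega$.

Consider randomized guesses computed from $\Omega$, the messages of the first $j$ rounds, and the data of one group. Let $p_j$ be the supremum of their probabilities of being $\epsilon_{j+1}$-accurate.

For $j=0$, the guess is independent of the other group's data. Since $\|w\|=1>\epsilon_0$, an accurate first guess in Lemma D.1 is fresh. Hence $p_0\le e^{-d}$.

We claim that, for $1\le j\le R$,
$$
p_j\le p_{j-1}+(2kb/d+2)/q.\tag{D.4}
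$$
By symmetry, consider a guess made by Bob after round $j$, with success probability $p^\star$. Let $\mathcal T$ consist of both groups' messages through round $j-1$ and Alice's messages in round $j$. Bob's guess depends only on $\Omega$, $\mathcal T$, his data and his randomness. Alice can compute $\mathcal T$ after round $j-1$.

Given $\Omega$, the inputs that produce a given value of $\mathcal T$ form a product set, because each message constrains only its sender's data. The two groups' data are thus independent given $(\Omega,\mathcal T)$.

Alice draws $q$ independent copies of Bob's data and randomness from their conditional law given $(\Omega,\mathcal T)$. For each copy she computes Bob's guess $\mathcal W_i$. Using her own data, she also computes $w_i$ and $w_i^\circ$. Each $\mathcal W_i$ is $\epsilon_{j+1}$-accurate for its data set with probability $p^\star$.

The span of $w_1^\circ,\dots,w_{i-1}^\circ$ is a guess that Alice can make after round $j-1$. Exchanging copy $i$ with Bob's true data preserves the joint law. This span is therefore $\epsilon_j$-accurate for the $i$th data set with probability at most $p_{j-1}$. If $F$ denotes the number of fresh indices, it follows that
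$$
EF\ge q(p^\star-p_{j-1}).
$$

To bound $EF$, condition on $\Omega$. Consider a value of $\mathcal T$ whose product set $\mathcal A\times\mathcal B$ has positive probability. It occurs with probability $P(\mathcal A)P(\mathcal B)$. Given this value and the copies, Alice's data have their original law conditioned on $\mathcal A$. Lemma D.1 bounds the conditional probability of $F\ge t$ by $e^{-td}/P(\mathcal A)$.

Summing over the at most $2^{2kb}$ values of $\mathcal T$ gives $P(F\ge t)\le2^{2kb}e^{-td}$. Hence
$$
EF\le\sum_{t\ge1}\min(1,2^{2kb}e^{-td})\le2kb/d+2.
$$
This proves (D.4). By (D.3), $p_R\le e^{-d}+1/8$.

**The output as a guess.** The output of the protocol defines the subspace
$$
\mathcal W=\{(u+v,(u-v)/\varphi):u\in\operatorname{span}U,\ v\in\operatorname{span}V\},
$$
whose dimension is at most $2L\le q$.

Suppose that $\mathcal G$ holds and $\mathrm{err}_{\hat\delta}\le\epsilon:=\varphi\theta^{R+1}/4$. The largest principal angle between subspaces of equal dimension is symmetric in the two subspaces. Hence $\hat u_1$ is within $\hat\Sigma_x$-distance $\epsilon$ of $\operatorname{span}U$, and so within Euclidean distance $2\epsilon\|\hat u_1\|$. The same holds for $\hat v_1$.

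The linear map defining $\mathcal W$ has condition number $1/\varphi$. Thus $\operatorname{dist}(w,\mathcal W)\le2\epsilon/\varphi=\epsilon_{R+1}$. We conclude that
$$
P(\mathrm{err}_{\hat\delta}\le\epsilon)\le p_R+e^{-d}\le1/4.
$$
Finally, $\varphi/4\ge(1-\rho')^{1/2}/6$. ∎

## Appendix E. Proof of Corollary 3

**Lower bound.** Let $x=d/(Ng_*^2)$, and take $k=1$ in Theorem 2. Since $ng_*^2\ge Cd$, we have $\theta\ge c_0x\ge x^2$.

Suppose that $1\le R\le\log(1/\varepsilon)/\{12\log(1/x)\}$. This range is nonempty by the assumption on $\varepsilon$. We have $R^2\log(1/\theta)\le\log^2(1/\varepsilon)$ and $Ld\le b$, so (3.2) holds. With probability at least $3/4$, the error is at least
$$
\tfrac16(1-\rho')^{1/2}\theta^{R+1}\ge\varepsilon^{1/2}x^{5R}\ge\varepsilon^{11/12}>\varepsilon.
$$

**Upper bound.** By (D.1), $g_{\hat\delta}\ge g_*/2$ on $\mathcal G$. Apply Corollary 2(a) with $g=g_*/2$, $\alpha=1/4$ and target error $\varepsilon/2$. This gives the stated number of rounds, with $T,R=O\{\log(1/\varepsilon)\}$. The assumed range of $b$ ensures $LT<d$. It remains to round the replies.

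Use the coordinates of (B.1) and the event constructed in the proof of Lemma B.1. There, $\|P_{k,z}\|\le2/\omega$, $\|H_z(\hat\Sigma_k)\|\le C$ and $\|Q_z\|\le1/2$. Perturbing each reply by at most $\zeta\le1$ adds at most $C\zeta$ to each step of the residual recursion. The accumulated change is also at most $C\zeta$, and all replies have norm at most $C/\omega$.

By Steps 3 and 4 of Appendix B, the error bound increases by at most $C(8e)^{2T}L^{1/2}\zeta$. Appendix C shows that $(8e)^{2T}\le C\varepsilon^{-1/2}$. Thus $\zeta=c\varepsilon^2/d$ suffices.

In the original coordinates, the eigenvalues of $B(\Sigma)$ lie in $[1-\rho,2]\subset[\varepsilon/2,2]$. Also $\omega\ge\kappa\ge g_*\varepsilon$. Hence $O[\log\{d/(g_*\varepsilon)\}]$ bits per coordinate are enough. Each machine sends $4LTRd$ real coordinates, which fits the budget $b$. ∎

## Appendix F. Proof of Auxiliary Lemmas

### F.1 Proof of Lemma B.1

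**Concentration.** Let $S_k'$ be the second-moment matrix of all $2m$ blocks of machine $k$. Put
$$
D_k=S_k'-\hat\Sigma_k,\qquad\Delta_k=\max\Big\{\max_{|I|\ge m}\|S_{k,I}-\Sigma\|_*,\ \|D_k\|_*^{1/2}\Big\}.
$$
We have $m\le n\kappa^2\le n/2$, so each set $I$ above contains at least $n/4$ observations. There are at most $4^m$ such sets.

Let $n_0<2m$ be the number of observations outside the blocks. If $n_0=0$, then $D_k=0$. Otherwise $D_k=(n_0/n)(S_k'-S_k'')$, where $S_k''$ is their second-moment matrix. By (F1) and a union bound, with probability at least $1-e^{-t}$,
$$
\|D_k\|_*\le Cu/n,\qquad\Delta_k\le C\{(u/n)^{1/2}+u/n\},\qquad u=d+m+t.
$$
Integrating this tail gives $\|\Delta_k\|_{L^{2m+2}}\le C\kappa$.

Take $\beta=C_1\kappa/\omega$ with $C_1$ large. The assumption on $\omega$ ensures $\beta\le1/2$. Then $\|66\Delta_k/\omega\|_{L^{2m+2}}\le\beta$, and the events
$$
\mathcal G_k=\{66\Delta_k\le\beta\omega\},\qquad\mathcal G_0=\{3\|\hat\Sigma-\Sigma\|_*\le\beta\omega K^{-1/2}\}
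$$
fail with probabilities at most $\alpha/(3K)$ and $\alpha/3$, respectively. On their intersection, the first claim of the lemma holds.

**Expansion.** Every shift satisfies $|z|\le2$ and $\operatorname{Im}z\ge\omega$. Define $\Phi(E)=-H_z(E)H_z(\Sigma)^{-1}$. By (B.1),
$$
\|H_z(\Sigma)^{-1}\|\le1/\omega,\qquad\|\Phi(E)\|\le3\|E\|_*/\omega,\qquad H_z(\Sigma+E)=\{I-\Phi(E)\}H_z(\Sigma).
$$
Apply Lemma A.1 to $\Xi_i=\Phi(S_{k,\{i\}}-\Sigma)$, and denote the resulting matrices by $\mathcal J_{k,j}$. Since $24e<66$, we have $\|\mathcal J_{k,j}\|\le(66\Delta_k/\omega)^j$.

On $\mathcal G_k$, the Neumann series gives
$$
H_z(\Sigma)P_{k,z}=\sum_{j\ge0}\mathcal J_{k,j}=I+\Phi(\hat\Sigma_k-\Sigma)+X_k+X_k',
$$
where
$$
X_k=\Phi(D_k)+\sum_{j=2}^{m+1}\mathcal J_{k,j},\qquad\|X_k'\|\le2\beta^{m+2}\le2\beta^2K^{-1/2}.
$$

**Averaging.** On the whole sample space, $\|X_k\|\le2\sum_{j=2}^{m+1}(66\Delta_k/\omega)^j$. In particular, $\|X_k\|\le4\beta^2$ on $\mathcal G_k$.

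Condition on the center's data, which fixes $r$ and the shifts. The matrices $X_2,\dots,X_K$ are independent and satisfy $E\|X_k\|^2\le16\beta^4$. They have mean zero, because $ED_k=0$ and Lemma A.1 expresses the other terms as averages of products of independent centered matrices. By the Cauchy–Schwarz inequality,
$$
\|E(X_k1_{\mathcal G_k})\|=\|E(X_k1_{\mathcal G_k^c})\|\le4\beta^2K^{-1/2}.
$$
If $K\ge\log(d/\alpha)$, apply (F2) to the centered versions of $X_k1_{\mathcal G_k}$, $k\ge2$, and take a union bound over the at most $2d$ shifts. The center contributes at most $4\beta^2/K$ to the average. For smaller $K$, use the triangle inequality.

Outside a further event of probability $\alpha/3$, the average $\mathcal R=K^{-1}\sum_k(X_k+X_k')$ therefore satisfies, for every shift,
$$
\|\mathcal R\|\le C\beta^2\min\big[1,\{\log(d/\alpha)/K\}^{1/2}\big].
$$
Finally, let $\hat\Phi=\Phi(\hat\Sigma-\Sigma)$, so that $\|\hat\Phi\|\le\beta K^{-1/2}$. The first-order terms cancel:
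$$
Q_z=I-(I-\hat\Phi)(I+\hat\Phi+\mathcal R)=\hat\Phi^2-(I-\hat\Phi)\mathcal R.
$$
This gives $\|Q_z\|\le(C\eta/\omega)^2$. ∎

### F.2 Proof of Lemma D.1

Write $\epsilon=\epsilon_j$ and $\epsilon'=\theta\epsilon$, and assume $t\le q$. Fix a $g_*\epsilon'$-net of $[1-3g_*,1]$ with at most $3/\epsilon'$ points.

If $i$ is fresh, then $\|w_i-w_i^\circ\|\le2\epsilon'$. Hence $w_i^\circ$ is at distance at least $\epsilon/2$ from the span of its predecessors. By (D.2), some net point $\lambda_i$ satisfies
$$
\|\mathcal H^{(i)}_{\lambda_i}w_i^\circ\|\le\varrho:=40Ng_*\epsilon'=40c_0\epsilon(sd)^{1/2},\tag{F.1}
$$
where $\mathcal H^{(i)}$ refers to the $i$th data set. The number of choices of $t$ indices and their net points is at most
$$
q^t(3/\epsilon')^{(q+1)t}\le e^{3td}.
$$
Fix one choice in which each vector is at distance at least $\epsilon/2$ from the span of the earlier ones. Relabel its indices as $1,\dots,t$. It suffices to show that (F.1) holds for all of them with probability at most $e^{-4td}$.

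Now let $Z=(Z_-,Z_+)$ contain only the $s$ random observations. Put $p_0=2\lfloor p/4\rfloor$, so that $d/5\le p_0\le d/4$. By (D.3), there is a $p\times p_0$ matrix $O$ with orthonormal columns that are orthogonal to the first $L$ coordinate vectors and to both halves of every $w_i^\circ$.

The matrix $Z_-O$ is standard Gaussian. It is independent of $Z_+$ and of the products of $Z_-$ with those halves. Conditionally on these latter quantities,
$$
O^\top\mathcal H^{(i)}_{\lambda_i}w_i^\circ=(Z_-O)^\top Zw_i^\circ+\text{a fixed vector},
$$
and the vectors $Zw_i^\circ$ are fixed too.

Let $r_i$ be the distance from $Zw_i^\circ$ to the span of its predecessors. Given the first $i-1$ vectors in the last display, the $i$th is Gaussian with covariance $r_i^2I_{p_0}$. Bounding its density shows that it lies in a ball of radius $\varrho$ with probability at most $\{e\varrho^2/(p_0r_i^2)\}^{p_0/2}$.

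The rows of $Z$ have covariance at least $0.7I$. Gram–Schmidt orthogonalization therefore gives $r_i\ge(\epsilon/3)\chi_{s-i+1}$, with independent chi variables. For even $p_0$ and $\nu=s-i+1$,
$$
E\chi_\nu^{-p_0}=\prod_{l=1}^{p_0/2}(\nu-2l)^{-1}\le(s/2)^{-p_0/2},
$$
because $t+p_0\le d/2\le s/2$. The required probability is thus at most
$$
\Big(\frac{18e\,\varrho^2}{p_0s\epsilon^2}\Big)^{tp_0/2}\le(Cc_0^2)^{td/10}\le e^{-4td}
$$
for sufficiently small $c_0$. ∎
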